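\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\conv}{conv}
\makeatletter
\renewcommand*{\@biblabel}[1]{\hfill#1.}
\makeatother

\title{An Elementary Existence Proof for the Equilibrium Problem on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the existence theorem of Bento, Cruz Neto, Soares and Soubeyran for equilibrium problems on Hadamard manifolds, under its original hypotheses. The proof applies the convexity inequality along three geodesic segments and uses compactness once. It needs no KKM lemma, no fixed point theorem and no Helly theorem. The results of those authors on the proximal point algorithm are recovered as corollaries.
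\end{abstract}

\section{Introduction}

The equilibrium problem EP asks, for a bifunction $F$ on a set $\Omega$, for a point $x^*\in\Omega$ at which $F(x^*,\cdot)$ is nonnegative. Minimization, variational inequalities and Nash equilibria all fit this format; see Blum and Oettli~\cite{BO}.

The first question about EP is whether it is solvable. Bento et al.~\cite[Theorem 3.1]{BCSS} carried an existence theorem of Iusem et al.~\cite{IKS} from linear spaces to Hadamard manifolds. Their proof rests on the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma of Colao et al.~\cite{CLMM}, whose Euclidean case is equivalent to Brouwer's theorem, and on two further lemmas adapted from the linear theory. In Hadamard spaces, Khatibzadeh and Mohebbi~\cite{KM} and Kumam and Chaipunya~\cite{KC} obtain related results by transferring the question to a Euclidean simplex, where the classical KKM lemma applies. A KKM lemma is also used in the recent work of Despr\'es and Pischke~\cite{DP}. Under different hypotheses, Li et al.~\cite{LWLY} reduce EP to an existence theorem for set-valued variational inequalities.

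Two earlier arguments are closest to ours. In linear spaces, Granas and Lassonde~\cite{GL} (see also \cite[Theorem 1]{L}) prove the KKM lemma for closed \emph{convex} sets by induction. They minimize the largest distance to the sets over a compact convex hull, and then move from the minimizer towards a point given by the induction hypothesis. On Hadamard manifolds, Bento, Cruz Neto and Melo~\cite[Theorem 3.3 and Section 4.1]{BCM} prove a KKM lemma for closed convex sets and apply it to EP. They use an induction in closed convex hulls together with a Riemannian Helly theorem based on~\cite{LTZ}. This is the most elementary treatment on manifolds that we know.

We keep the inductive step of Granas and Lassonde, but apply it to the values of $F$ instead of distances, and at an approximate minimizer, with the step length fixed beforehand. The induction (Lemma~\ref{lem}) then involves neither topology nor the metric. In particular, we need no Helly theorem, no closures of convex hulls, no attained minimum and no convexity of the distance to a convex set. The proof ends with the truncation by balls used in \cite{IKS,BCSS} and with Minty's classical segment argument (see~\cite{BO}), which we combine into one short contradiction.

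The paper is arranged as follows. Section 2 fixes the notation. Section 3 contains the whole proof of the existence theorem. Section 4, which is not needed for that proof, deduces the results of \cite{BCSS} on the proximal point algorithm. Section 5 concludes.

\section{Preliminary}

\subsection{Riemannian Geometry}

Throughout, $M$ is a finite-dimensional Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is denoted by $d$. For $x,y\in M$ there is exactly one geodesic $\gamma_{x,y}:[0,1]\to M$ from $x$ to $y$, and closed balls are compact; see Sakai~\cite{S}.

\subsection{Convexity}

A set $C\subset M$ is \emph{convex} if it contains $\gamma_{x,y}([0,1])$ whenever $x,y\in C$. Closed balls are convex~\cite{S}. We write $\conv(Y)$ for the intersection of all convex sets containing $Y$. A real function $f$ on a convex set $C$ is \emph{convex} if
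\begin{equation}\label{cvx}
f(\gamma_{x,y}(t))\le(1-t)f(x)+tf(y),\qquad x,y\in C,\quad t\in[0,1].
\end{equation}
By \eqref{cvx}, sublevel sets of convex functions are convex, and a maximum of finitely many convex functions is convex.

\section{Equilibrium Problem}

Let $\Omega\subset M$ be nonempty, closed and convex, and fix $z_0\in M$. In the rest of the paper, $F:\Omega\times\Omega\to\mathbb{R}$ satisfies:
\begin{itemize}
\item[$\mathcal H$1)] $F(x,x)=0$ for all $x\in\Omega$;
\item[$\mathcal H$2)] $F(x,\cdot)$ is convex and lower semicontinuous for all $x\in\Omega$;
\item[$\mathcal H$3)] $F(\cdot,y)$ is upper semicontinuous for all $y\in\Omega$.
\end{itemize}
A \emph{solution of EP} is a point $x^*\in\Omega$ such that $F(x^*,y)\ge0$ for all $y\in\Omega$.

\begin{assumption}\label{A1}
If $Y\subset\Omega$ is finite and $x\in\conv(Y)$, then $F(a,x)\le0$ for some $a\in Y$.
\end{assumption}

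\begin{assumption}\label{A2}
For every sequence $\{z^k\}\subset\Omega$ with $d(z^k,z_0)\to\infty$, there is $u\in\Omega$ such that $F(z^k,u)\le0$ for all large $k$.
\end{assumption}

These are the hypotheses of \cite[Theorem 3.1]{BCSS}. There, Assumption~\ref{A1} is written for the finite subsets of each of the compact convex sets
\[
\Omega_k:=\{x\in\Omega:\ d(x,z_0)\le k\},\qquad k\in\mathbb N.
\]
This is the same condition, since every finite subset of $\Omega$ lies in some $\Omega_k$, together with its convex hull.

We first solve finite systems of inequalities approximately.

\begin{lemma}\label{lem}
Let Assumption~\ref{A1} hold. For every nonempty finite $Y\subset\Omega$ and every $\varepsilon>0$, there is $x\in\conv(Y)$ such that $F(y,x)<\varepsilon$ for all $y\in Y$.
\end{lemma}

\begin{proof}
Put $\varphi:=\max_{y\in Y}F(y,\cdot)$ and $r:=\inf_{\conv(Y)}\varphi$. We must show that $r\le0$, and we use induction on $|Y|$. The case $|Y|=1$ is $\mathcal H1$. Let $|Y|\ge2$ and suppose that $r>0$. With $b:=\max_Y\varphi$, the convex set $\{\varphi\le b\}$ contains $Y$, so $\varphi\le b$ on $\conv(Y)$. Choose, in this order:
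\begin{itemize}
\item $t\in(0,1)$ with $tb<r$;
\item $x\in\conv(Y)$ with $(1-t)\varphi(x)<r$, which is possible because $r<r/(1-t)$;
\item $a\in Y$ with $F(a,x)\le0$, by Assumption~\ref{A1};
\item $z\in\conv(Y\setminus\{a\})$ with $tF(y,z)<r-(1-t)\varphi(x)$ for all $y\in Y\setminus\{a\}$, by the induction hypothesis.
\end{itemize}
At the point $w:=\gamma_{x,z}(t)\in\conv(Y)$, inequality \eqref{cvx} gives
\[
F(a,w)\le tb<r,\qquad F(y,w)\le(1-t)\varphi(x)+tF(y,z)<r\quad(y\in Y\setminus\{a\}).
\]
Thus $\varphi(w)<r$, contrary to the definition of $r$.
\end{proof}

We can now prove the existence theorem.

\begin{theorem}[{\cite[Theorem 3.1]{BCSS}}]\label{main}
If Assumptions~\ref{A1} and~\ref{A2} hold, then EP has a solution.
\end{theorem}

\begin{proof}
Consider only $k$ so large that $\Omega_k\ne\emptyset$. The sets $\{x\in\Omega_k: F(y,x)\le\varepsilon\}$, for $y\in\Omega_k$ and $\varepsilon>0$, are closed by $\mathcal H2$. Any finitely many of them meet, by Lemma~\ref{lem} and the convexity of $\Omega_k$. Since $\Omega_k$ is compact, they all have a common point $z^k\in\Omega_k$, and so
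\begin{equation}\label{dual}
F(y,z^k)\le0,\qquad y\in\Omega_k.
\end{equation}

There are an index $k$ and a point $u\in\Omega$ such that
\[
d(u,z_0)<k\qquad\text{and}\qquad F(z^k,u)\le0.
\]
Indeed, if $d(z^k,z_0)<k$ for some $k$, take $u=z^k$. Otherwise $d(z^k,z_0)\to\infty$, and the point $u$ of Assumption~\ref{A2} works for all large $k$.

We claim that this $z^k$ solves EP. Suppose that $F(z^k,y)<0$ for some $y\in\Omega$. For small $s>0$, the point $w:=\gamma_{u,y}(s)$ lies in $\Omega_k$, and $F(z^k,w)<0$ by \eqref{cvx}. By $\mathcal H3$, for small $t>0$ the point $p:=\gamma_{z^k,w}(t)\in\Omega_k$ still satisfies $F(p,w)<0$. Then $\mathcal H1$, \eqref{cvx} and \eqref{dual} yield
\[
0=F(p,p)\le(1-t)F(p,z^k)+tF(p,w)<0,
\]
a contradiction.
\end{proof}

\begin{remark}
About $M$, we used only that each path $t\mapsto\gamma_{x,y}(t)$ is continuous and that closed balls are convex and compact. Hence the same proof works in any uniquely geodesic metric space with convex compact balls, with no curvature bound. It also works in every complete $\mathrm{CAT}(0)$ space. Indeed, compactness served only to intersect a family of bounded closed convex sets with the finite intersection property, and in those spaces such a family always has a common point~\cite{AKP}.
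\end{remark}

\section{Proximal Point for Equilibrium Problem}

For completeness, we derive Theorems 4.1--4.3 of \cite{BCSS} from Theorem~\ref{main}, the last one in the pseudomonotone setting where convergence is proved. The arguments in this section are the standard ones of Iusem and Sosa~\cite{IS}, Moudafi~\cite{M} and \cite{BCSS}. As in \cite[Section 4]{BCSS}, the sectional curvature is now zero, so we identify $M$ isometrically with $\mathbb R^n$.

\begin{definition}
The bifunction $F$ is \emph{pseudomonotone} if $F(y,x)\le0$ whenever $F(x,y)\ge0$. For $\theta\ge0$, it is \emph{$\theta$-undermonotone} if $F(x,y)+F(y,x)\le\theta\|x-y\|^2$ on $\Omega\times\Omega$.
\end{definition}

\begin{remark}\label{pm}
As noted in \cite{BCSS}, pseudomonotonicity implies Assumption~\ref{A1}. If $F(y,x)>0$ for all $y\in Y$, then the convex set $\{F(x,\cdot)<0\}$ contains $Y$ but not $x$, so $x\notin\conv(Y)$.
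\end{remark}

Let $F$ be $\theta$-undermonotone, and let $\theta<\lambda_k\le\bar\lambda<\infty$ for all $k$. Starting from $x^0\in\Omega$, the proximal point algorithm chooses $x^{k+1}\in\Omega$ such that
\begin{equation}\label{pp}
F(x^{k+1},y)+\lambda_k\langle x^{k+1}-x^k,\,y-x^{k+1}\rangle\ge0,\qquad y\in\Omega.
\end{equation}

\begin{corollary}
For each $x^k\in\Omega$, exactly one point $x^{k+1}\in\Omega$ satisfies \eqref{pp}.
\end{corollary}

\begin{proof}
The bifunction $G(x,y):=F(x,y)+\lambda_k\langle x-x^k,y-x\rangle$ satisfies $\mathcal H1$--$\mathcal H3$ and
\[
G(x,y)+G(y,x)\le-(\lambda_k-\theta)\|x-y\|^2.
\]
This gives uniqueness and, by Remark~\ref{pm}, Assumption~\ref{A1} for $G$. Let $m$ be the minimum of $G(x^k,\cdot)$ on $\{x\in\Omega:\|x-x^k\|\le1\}$. If $x\in\Omega$ and $s:=\|x-x^k\|\ge1$, then \eqref{cvx} with $t=1/s$ gives $G(x^k,x)\ge ms$. Hence $G(x,x^k)\le-ms-(\lambda_k-\theta)s^2$, which is negative for large $s$. So $G$ satisfies Assumption~\ref{A2} with $u=x^k$, and Theorem~\ref{main} applies.
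\end{proof}

\subsection{Convergence Analysis}

Let $S$ be the set of solutions of EP.

\begin{corollary}\label{conv}
If $F$ is pseudomonotone and Assumption~\ref{A2} holds, then $\{x^k\}$ converges to a point of $S$.
\end{corollary}

\begin{proof}
By Theorem~\ref{main} and Remark~\ref{pm}, $S\neq\emptyset$. For $\bar x\in S$ we have $F(x^{k+1},\bar x)\le0$, so \eqref{pp} gives $\langle x^{k+1}-x^k,\bar x-x^{k+1}\rangle\ge0$, that is,
\begin{equation}\label{fejer}
\|x^{k+1}-\bar x\|^2+\|x^{k+1}-x^k\|^2\le\|x^k-\bar x\|^2.
\end{equation}
Thus $\{x^k\}$ is bounded and $\|x^{k+1}-x^k\|\to0$. Again by \eqref{pp},
\begin{equation}\label{res}
-F(x^{k+1},y)\le\bar\lambda\,\|x^{k+1}-x^k\|\,\|y-x^{k+1}\|,\qquad y\in\Omega.
\end{equation}
By $\mathcal H3$, any cluster point $x^*$ therefore lies in $S$. Now \eqref{fejer} with $\bar x=x^*$ shows that $x^k\to x^*$.
\end{proof}

\subsection{Finite Termination}

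\begin{corollary}
In the setting of Corollary~\ref{conv}, let $\tau>0$ and $\rho\in(0,1]$. Suppose that each $x\in\Omega$ has a nearest point $p$ in $S$ with $-F(x,p)\ge\tau\|x-p\|^\rho$. Then $\{x^k\}$ reaches its limit in finitely many steps.
\end{corollary}

\begin{proof}
If $x^{k+1}\notin S$, apply \eqref{res} with $y$ equal to the corresponding point $p$. This gives
\[
\tau\le\bar\lambda\,\|x^{k+1}-x^k\|\operatorname{dist}(x^{k+1},S)^{1-\rho}.
\]
This fails for large $k$, since the distances are bounded and $\|x^{k+1}-x^k\|\to0$. So some iterate lies in $S$. Taking it as $\bar x$ in \eqref{fejer} shows that the sequence is constant from then on.
\end{proof}

\section{Conclusions}

We proved the existence theorem of \cite{BCSS}, with unchanged hypotheses, on every Hadamard manifold. The intersection theorems used in earlier proofs are replaced by Lemma~\ref{lem}, an induction whose only tool is the convexity inequality. The geometry of the manifold enters only through the unique geodesic between two points and the convexity and compactness of balls.

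\end{document}
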